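\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\supp}{supp}
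\DeclareMathOperator{\first}{first}

\title{Stronger Width Lower Bounds for Computing the Maximum\\
in ReLU Networks via Random Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how wide a depth-$k$ ReLU network with unrestricted real weights must be in order to compute the maximum of $d$ numbers exactly. The best known lower bound, due to Safran, is $\Omega\big(d^{1+1/(2^{k-2}-1)}\big)$. We improve its exponent at every depth $k\ge3$. The bound rises from $d^2$ to $d^{3-o(1)}$ at depth 3, and from $d^{4/3}$ to $d^{5/3-o(1)}$ at depth 4. In general, our exponent exceeds $1$ by $\Theta(2^{-k/2})$ rather than $\Theta(2^{-k})$, which doubles the range of depths at which linear width is ruled out. We also show that depth-3 networks whose first-layer neurons read at most two inputs each, a class recently shown to represent every maximum, need super-polynomial width. The proofs combine an analysis of how random deletions of inputs affect the second hidden layer with a signed averaging argument that cancels second-layer neurons.
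\end{abstract}

\section{Introduction}

The maximum of $d$ numbers, denoted $\Max_d$, is the standard test case for exact computation with ReLU networks, since every continuous piecewise-linear (CPWL) function is a linear combination of maxima of affine functions \cite{WS}. A tournament computes it with linear width and logarithmic depth \cite{ABMM}, whereas depth 2 fails already for $d=3$ \cite{MB}. Logarithmic depth was conjectured to be necessary \cite{HBDS}. After this conjecture was refuted \cite{BBHSY} and more small cases were settled \cite{Ruess,WB}, depth 3 was shown to suffice for all $d$ \cite{BHRSY,TR,Zim}.

What remains is the cost of small depth in terms of width, and here the gap is large. Zimmermann's depth-3 construction has width $2^{\Ocal(d\log d)}$ \cite{Zim}. In the other direction, Safran \cite{Saf} proved that every depth $3\le k\le\log_2\log_2d$ requires width $0.1d^{1+1/(2^{k-2}-1)}$, which is quadratic at depth 3. As far as we know, no better unconditional bound has been obtained at any depth $k\ge3$.

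We improve this bound at all of these depths. Define
\[
    a_3=\tfrac32,\qquad a_4=\tfrac52,\qquad a_5=\tfrac72,\qquad a_{k+2}=2a_k\quad\text{for all }k\ge4,
\]
and note that $a_k\le\frac58\cdot2^{k/2}$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there exists $c_\eps>0$ such that the following holds for all $k\ge3$ and $d\ge1$. If a depth-$k$ ReLU network $\Ncal$ satisfies $\Ncal(\bx)=\Max_d(\bx)$ for all $\bx\in[0,1]^d$, then its width is at least
\[
    c_\eps\, d^{\,1+\frac{1-\eps}{a_k-1}}.
\]
\end{theorem}

The theorem makes no assumption on the weights. Table~\ref{tab} lists the first few exponents. Since $c_\eps$ does not depend on $k$, the bound is super-linear for all $k\le2\log_2\log_2d-\omega(1)$, compared with $k\le\log_2\log_2d-\omega(1)$ in \cite{Saf}. That paper writes its bound in the form $d^{1+c\theta^{-k}}$ with $\theta=2$, and raises the question of bringing $\theta$ below $2$. Theorem~\ref{thm:main} achieves $\theta=\sqrt2$.

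\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Depth & 3 & 4 & 5 & 6 & 7 & 8 & $k$\\
\midrule
Safran \cite{Saf} & $2$ & $4/3$ & $8/7$ & $16/15$ & $32/31$ & $64/63$ & $1+\Theta(2^{-k})$\\
Theorem~\ref{thm:main} & $3$ & $5/3$ & $7/5$ & $5/4$ & $7/6$ & $10/9$ & $1+\Theta(2^{-k/2})$\\
\bottomrule
\end{tabular}
\caption{The exponent of $d$ in the width lower bound. The second row holds up to an arbitrarily small loss.}
\label{tab}
\end{table}

Our starting point is the layer-collapse method of \cite{SRV,Saf}. It uses Tur\'an's theorem to find a set of inputs on which the first hidden layer can be made linear, and it carries all deeper neurons over to the next round. We add two ingredients. First, if the other inputs are removed in a \emph{random order}, then the second hidden layer is thinned out as well, which makes the next round much cheaper. This gives $\theta=\sqrt2$. Second, collapsing the first layer is impossible once it compares all pairs of inputs, so the method stops at width $\binom d2$. We get past this point by taking \emph{signed combinations} of restricted networks, in which second-layer neurons cancel although the first layer remains non-linear.

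The theorem also separates exact computation from approximation at every odd depth. Safran, Reichman and Valiant \cite{SRV} approximate $\Max_d$ arbitrarily well in $L_2$ using depth $2j+1$ and width $\Ocal\big(d^{1+1/(2^j-1)}\big)$. Since $a_{2j+1}<2^j$ for all $j\ge1$, exact computation at the same depth needs polynomially more neurons. We do not determine whether polynomial width suffices for general depth-3 networks.

After reviewing related work and fixing notation, we outline the argument in Section~\ref{sec:sketch}. Complete proofs appear in Appendix~\ref{app}.

\subsection{Additional related work}

\paragraph{Lower bounds for $\Max_d$ in restricted models}
Depth lower bounds are known for integer weights \cite{HHL}, for rational weights with restricted denominators \cite{AHM}, and for networks in which all neurons are compatible with the braid arrangement \cite{GHL}. In these models, no fixed depth can represent all maxima. Our base case, Theorem~\ref{thm:pairs}, constrains only the first hidden layer. Representations do exist under this constraint, and the theorem bounds their size.

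\paragraph{Lower bounds for other targets}
Safran \cite{Saf2} proves exponential separations between adjacent depths, and Krishnan and Mossel \cite{KM} prove a depth-width tradeoff for exact computation on Boolean inputs. Both works use targets designed for the purpose, and neither gives a bound for the maximum.

\paragraph{Origins of the techniques}
Sending inputs to very negative values in order to collapse a layer, and recording first-layer weights in a graph, are ideas from \cite{SRV,Saf}. We remove biases by a variant of the homogenization arguments in \cite{HBDS,Saf}. We phrase these operations using directional derivatives, which correspond to passing to faces of polytopes and are also used in \cite{Zim}. Random restrictions are a classical tool in circuit complexity \cite{FSS,Has}, and Impagliazzo, Paturi and Saks \cite{IPS} used them to obtain wire lower bounds of the form $d^{1+c\theta^{-k}}$ for threshold circuits. Our dichotomy between many disjoint sets and a small hitting set follows the pattern of \cite{FSS}.

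\subsection{Preliminaries and notation}

\paragraph{Notation and terminology}
Vectors are bold, $\be_i$ is a standard basis vector, $\bone$ is the all-ones vector, and $\supp(\bw)=\{i:w_i\ne0\}$. We write $\relu{x}=\max\{0,x\}$ and $\bw(L)=\sum_{i\in L}w_i$. For a finite non-empty set $V$ of variables, $\Max_V$ is the maximum on $\reals^V$. A function $g$ is \emph{shift-invariant} if $g(\bx+c\bone)=g(\bx)$ for all $\bx$ and all $c\in\reals$.

\paragraph{Neural networks}
A depth-$k$ ReLU network has $k-1$ hidden layers followed by an affine output. Each hidden neuron applies $\relu{\cdot}$ to its \emph{pre-activation}, an affine function of the previous layer. The \emph{width} is the size of the largest hidden layer.

\paragraph{Circuits}
Our proofs use the following bias-free model. A \emph{circuit} on $V$ is a finite collection of shift-invariant functions on $\reals^V$, called \emph{gates}, arranged in layers. Each gate is a linear combination of the variables and of the functions $\relu{g}$ for gates $g$ in earlier layers. It is a \emph{max-circuit} if $\Max_V$ is a linear combination of the variables and of the functions $\relu{g}$ over all its gates. Its width is the size of its largest layer.

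First-layer gates have the form $\inner{\bw,\bx}$, and we always discard those with $\bw=\mathbf 0$. We call the sets $\supp(\bw)$ the \emph{supports} of the circuit. By shift-invariance, they have size at least two. The \emph{neighborhood} $\Gamma(b)$ of a variable $b$ is the union of $\{b\}$ and all supports that contain $b$.

\section{Techniques and proof sketch}\label{sec:sketch}

We remove hidden layers one at a time until two remain, and then pass to a set of inputs on which the first of these only compares pairs. We begin with the lower bound for this final situation.

\subsection{Step 1: The base case --- a super-polynomial bound for pairwise comparisons}

\begin{theorem}\label{thm:pairs}
For every $C\ge1$, the following holds for all sufficiently large $d$. Suppose that a depth-3 ReLU network computes $\Max_d$ on $[0,1]^d$, and that each neuron in its first hidden layer has at most two non-zero input weights. Then its second hidden layer has more than $d^C$ neurons.
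\end{theorem}

The representation in \cite{Zim} needs only the neurons $\relu{\pm x_i}$ and $\relu{x_i-x_j}$ in its first layer. The optimal width in this class therefore lies between $d^{\omega(1)}$ and $2^{\Ocal(d\log d)}$.

The proof appears in Appendix~\ref{app:pairs}. After a random restriction, every second-layer neuron has a bounded number of \emph{hubs}, which are variables that together meet all the comparisons it uses. We split the variables into groups, keep a non-empty subset of each group, and set the variables kept within a group equal to each other. Each such choice yields a network for the maximum over the groups, and so does the inclusion--exclusion sum over all choices.

Consider a neuron that keeps all of its hubs. If it is sensitive to many variables lying below all the hubs, then removing a small sample of variables makes it linear. Otherwise, the group of its lowest hub contains a variable whose presence has no effect, and toggling this variable cancels the neuron in the signed sum. Thus every remaining neuron has lost a hub. Repeating this eliminates all hubs and leaves a depth-2 network for $\Max_3$, which is impossible.

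\subsection{Step 2: From networks to circuits, and deleting variables}

Differentiating a network at a generic point of the diagonal produces a max-circuit of no greater width. Differentiating a max-circuit at $-\be_i$ produces a max-circuit on the remaining variables, and we call this \emph{deleting} $i$. A gate $g$ survives the deletion only if $g(-\be_i)=0$, since otherwise its ReLU has a fixed state. When several variables are deleted, the outcome depends on their order.

\subsection{Step 3: Random deletions thin out the second layer}

Delete variables in a random order until a fraction $p$ of them remains. A first-layer gate survives with probability at most $p^2$. Second-layer gates can be more resilient. For example, $\sum_ic_i\relu{x_i-x_b}$ cannot die before $x_b$ is deleted. This gate, however, involves only the neighborhood of $b$.

Lemma~\ref{lem:survival} shows that, when the supports are small, this is essentially the only exception. With probability $1-p^{2-o(1)}$, a second-layer gate either dies or becomes confined to a single neighborhood. A gate that uses many disjoint supports of the largest size dies quickly. Otherwise, a few variables meet all those supports, and we follow the gate until they are gone. While two of them remain, both are exposed to deletion. When only one remains, we find a second, independent source of risk, unless the gate is confined.

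\subsection{Step 4: Removing a layer}

Let $n$ be the width. Suppose that there are $n/\Delta$ variables and that all neighborhoods have size at most $\delta$. Keeping a fraction $p\approx1/\delta$ of the variables lets us remove the first layer, and the surviving second-layer gates take its place. By Step 3, about $np^2$ of them are not confined, and they contribute about $\Delta/\delta$ to a typical new neighborhood. The confined gates contribute about $\delta$, however many of them there are. Up to lower-order factors, the parameters evolve as
\[
    (\Delta,\delta)\longmapsto\big(\Delta\delta,\ \max\{\delta,\Delta/\delta\}\big).
\]

\subsection{Step 5: Iteration and contradiction}

Initially $\Delta=\delta=n/d$. The exponents of $n/d$ in the two parameters then run through
\[
    (1,1),\ (2,1),\ (3,1),\ (4,2),\ (6,2),\ (8,4),\ \ldots
\]
Hence $\Delta$ is squared once every two layers, whereas in \cite{Saf} it is squared at every layer. We also count the triples of variables that lie in a common support. If $n$ is below the bound in Theorem~\ref{thm:main}, then after $k-3$ rounds we can choose $n^{\Omega(\eps)}$ variables that contain no such triple. On these variables we have two layers, polynomial width, and supports of size two, contrary to Step 1.

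\appendix

\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

For a CPWL function $F$ and a point $\bp$, let $D_\bp F(\bx)=\lim_{\lambda\downarrow0}(F(\bp+\lambda\bx)-F(\bp))/\lambda$. The operator $D_\bp$ is linear, and
\begin{equation}\label{eq:chain}
    D_\bp\relu{F}=
    \begin{cases}
        D_\bp F & \text{if }F(\bp)>0,\\
        0 & \text{if }F(\bp)<0,\\
        \relu{D_\bp F} & \text{if }F(\bp)=0.
    \end{cases}
\end{equation}

\begin{lemma}\label{lem:circuit}
Let $\Ncal$ be a depth-$k$ network that computes $\Max_d$ on $[0,1]^d$. Then $\Ncal$ has width at least $d$. Moreover, there is a max-circuit on $d$ variables with $k-1$ layers, each no larger than the corresponding hidden layer of $\Ncal$, whose first-layer weight vectors are among those of $\Ncal$.
\end{lemma}

\begin{proof}
If the first hidden layer has fewer than $d$ neurons, then $\Ncal$ is constant along some direction $\bv\neq\mathbf0$. Choose $i$ with $v_i\ne0$. Near an interior point of the cube at which $x_i$ is the unique maximum, $\Max_d$ is not constant along $\bv$. This proves the first claim.

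Next, fix a finite hyperplane arrangement such that all pre-activations are affine on each of its cells. For all but finitely many $c\in(0,1)$, the point $\bp=c\bone$ has two properties. Every hyperplane of the arrangement through $\bp$ contains the line $\reals\bone$, and every pre-activation that vanishes at $\bp$ vanishes on this line near $\bp$. Fix such a point, and take as gates the functions $D_\bp F$ for the pre-activations $F$ with $F(\bp)=0$.

Each gate is linear on each of finitely many cones that cover $\reals^d$ and contain $\reals\bone$, and it vanishes on $\reals\bone$. It is therefore shift-invariant. Applying \eqref{eq:chain} layer by layer, and using $D_\bp\Max_d=\Max_d$, shows that these gates form a max-circuit.
\end{proof}

\paragraph{Deleting a variable}
Consider a max-circuit on $V$ with $|V|\ge2$, and let $i\in V$. Let $R_iF$ be the restriction of $D_{-\be_i}F$ to $x_i=0$. A gate $g$ \emph{survives} the deletion of $i$ if $g(-\be_i)=0$, in which case it is replaced by $R_ig$. Otherwise it \emph{dies} and is removed.

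The result is a max-circuit on $V\setminus\{i\}$. Indeed, gates are positively homogeneous, so $D_\bp g(\bx+c\bp)=D_\bp g(\bx)+cg(\bp)$. Hence for a surviving gate, the shift-invariant function $D_{-\be_i}g$ does not depend on $x_i$, and $R_ig$ is shift-invariant. The required linear combinations exist by \eqref{eq:chain} and because $R_i\Max_V=\Max_{V\setminus\{i\}}$.

A first-layer gate $\inner{\bw,\bx}$ is unchanged until the first variable $i$ of its support is deleted. It then dies, and $\relu{\inner{\bw,\bx}}$ is replaced by the restriction of $\inner{\bw,\bx}$ if $w_i<0$, and by $0$ if $w_i>0$.

\begin{lemma}\label{lem:clean}
Let $t\ge2$ be an integer and let $\Delta\ge1$. Suppose that a max-circuit on $N$ variables has at most $\Delta N$ first-layer gates, and that at most $Q$ pairs of variables are contained in a support of size at most $t$. Then we can delete variables so that at least $\frac14(4\Delta)^{-1/t}N$ remain, all supports have size at most $t$, and all neighborhoods have size at most $1+4Q/N$.
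\end{lemma}

\begin{proof}
At least $N/2$ variables belong to at most $4Q/N$ of the pairs. Select each of them independently with probability $p=(4\Delta)^{-1/t}$, and then drop one variable from each fully selected support of size greater than $t$. The expected number of variables left is at least $pN/2-\Delta Np^{t+1}=pN/4$. Fix an outcome that leaves at least this many, and delete all other variables.
\end{proof}

\paragraph{Rules}
The following notion describes how a second-layer gate responds to deletions. Fix an integer $t\ge2$. Given an ordering of $V$, let $\first(e)$ be the first element of a non-empty set $e\subseteq V$. A \emph{$t$-rule} is a map from orderings of $V$ to $\reals^V$, given in the form
\[
    \bu=\bl+\sum_{e\in E}\bv_{e,\first(e)}.
\]
Here $\bl$ is a constant vector, $E$ is a family of subsets of $V$ of sizes between $2$ and $t$, and for each $e\in E$ the vectors $\bv_{e,i}$, $i\in e$, are supported on $e$ and are not all equal. Any sum of such terms over sets of size at most $t$ can be put in this form, by combining terms on the same set and moving constant terms into $\bl$.

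The \emph{edges} of $\bu$ are the members of $E$ and the singletons $\{i\}$ with $\ell_i\ne0$. Its \emph{rank} is the largest size of an edge, and edges of that size are \emph{top edges}. A rule without edges has rank $0$ and is identically zero. Let $\Gamma_\bu(b)$ be the union of $\{b\}$ and all edges containing $b$. If $i\notin\Gamma_\bu(b)$, then $u_i$ does not depend on the position of $b$ in the ordering.

Suppose that all supports of a circuit have size at most $t$. To a second-layer gate $g(\bx)=\inner{\bl,\bx}+\sum_\bw c_\bw\relu{\inner{\bw,\bx}}$ we associate the $t$-rule
\begin{equation}\label{eq:rule}
    \bu=\bl+\sum_{\bw:\ w_{\first(\supp\bw)}<0}c_\bw\bw.
\end{equation}
It satisfies $\Gamma_\bu(b)\subseteq\Gamma(b)$ for all $b$. Delete variables according to the ordering. If $g$ has survived until just before $i$ is deleted, then its value at $-\be_i$ at that moment is $-u_i$. To see this, note that the dead first-layer gates contribute according to \eqref{eq:rule}, and that a remaining gate with $w_i\neq0$ has $\first(\supp\bw)=i$ and contributes $c_\bw\relu{-w_i}$. Consequently:
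\begin{itemize}
    \item The gate $g$ survives as long as $u_i=0$ for every deleted variable $i$, and no longer.
    \item If $g$ survives until the first layer is empty, then it equals $\inner{\bu,\bx}$ on the remaining variables.
\end{itemize}

\paragraph{Random deletions}
Give the variables independent exponential times $\tau_i$ of mean $1$, and delete $i$ at time $\tau_i$. Let $V_s=\{i:\tau_i>s\}$. A rule is \emph{alive} at time $s$ if $\supp(\bu)\subseteq V_s$, and \emph{dead} otherwise. Since $u_i$ is determined at time $\tau_i$, this depends only on the history up to time $s$.

Given this history, the coordinates of $\bu$ in $V_s$ form a $t$-rule on $V_s$, called the \emph{residual}. Its family $E$ consists of the original members of $E$ that lie in $V_s$. In particular, the rank never increases, and it drops once every top edge has lost an element. At any stopping time, the remaining waiting times are again independent exponentials, so the process restarts with the residual.

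\begin{lemma}\label{lem:matching}
Let $K\ge1$ be an integer and let $\kappa=\big(4K2^t(2t)!\big)^t$. For a $t$-rule of positive rank, let $T$ be the first time $s$ at which either the rule is dead or $V_s$ does not contain $\kappa$ pairwise disjoint top edges. Then $\Pr[T>s]\le2e^{-Ks}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Put $\beta=1/(2^t(2t)!)$ and $\eta=\beta/(2K)$, so that $\kappa=(2/\eta)^t$. We show that a rule with $\kappa$ disjoint top edges is dead at time $\eta$ with probability at least $\beta/2=K\eta$. Applying this to successive residuals gives $\Pr[T>s]\le(1-K\eta)^{\lfloor s/\eta\rfloor}\le2e^{-Ks}$.

Each of the disjoint edges is entirely deleted by time $\eta$ with probability at least $(1-e^{-\eta})^t\ge1/\kappa$, independently of the others. With probability at least $1/2$, this happens to at least one of them. Condition on such a value of $V_\eta$, choose one such edge $e$, and condition also on all times outside $e$. The times in $e$ are now independent with a common continuous distribution on $[0,\eta]$. It suffices to show that $\bu$ has a non-zero coordinate in $e$ with probability at least $\beta$. This is certain if the rank is $1$, so assume $|e|\ge2$, and choose $j,j'\in e$ with $\bv_{e,j}\ne\bv_{e,j'}$.

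Draw two independent copies $\tau^0,\tau^1$ of the times in $e$. For $J\subseteq e$, let $\bu^J$ be the value of the rule when $\tau^0$ is used on $J$ and $\tau^1$ is used on $e\setminus J$. In the sum $\sum_{J\subseteq e}(-1)^{|J|}\bu^J$, all terms of the rule other than that of $e$ cancel, because no other edge contains $e$.

With probability at least $1/(2t)!$, all times in $\tau^0$ precede all times in $\tau^1$, the element $j$ is last in $\tau^0$, and $j'$ is first in $\tau^1$. On this event, adding $j$ to a non-empty set $J\subseteq e\setminus\{j\}$ does not change $\first(e)$. Only $J=\emptyset$ and $J=\{j\}$ are left, and so
\[
    \sum_{J\subseteq e}(-1)^{|J|}\bu^J=\bv_{e,j'}-\bv_{e,j}\neq\mathbf0.
\]
Thus some $\bu^J$ has a non-zero coordinate in $e$. Each of the at most $2^t$ vectors $\bu^J$ has the same distribution as $\bu$, and a union bound completes the proof.
\end{proof}

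A rule is \emph{confined} at time $s$ if there is a variable $b$ such that $\supp(\bu)\subseteq\Gamma_\bu(b)$ for every ordering that extends the history up to time $s$. Once a rule is dead or confined, it remains so.

\begin{lemma}\label{lem:survival}
There is an absolute constant $C_0>0$ such that for every $t$-rule and every $s\ge0$, the probability that the rule is alive and not confined at time $s$ is at most $e^{C_0t^5}e^{-(2-2/t)s}$.
\end{lemma}

\begin{proof}
Integrating the tail of a non-negative random variable $Y$ shows that, for $L\ge1$ and $1\le\nu\le2$,
\begin{equation}\label{eq:moment}
    \Pr[Y>s]\le Le^{-\nu s}\ \text{ for all }s\ge0
    \qquad\Longrightarrow\qquad
    \E\, e^{(\nu-1/t)Y}\le2tL.
\end{equation}
We divide time into phases and bound the duration of each phase conditionally on the past, so that the resulting moment bounds multiply. Let $\kappa$ be as in Lemma~\ref{lem:matching} with $K=2$, and put $M=8\kappa t^3$.

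\emph{A weaker estimate.} Let $T_1(\bu)$ be the first time at which $\bu$ is dead or its residual has rank $0$. We claim that
\begin{equation}\label{eq:one}
    \Pr[T_1(\bu)>s]\le M^te^{-(1-1/t)s}.
\end{equation}
We proceed in rounds of two phases. First wait for the time $T$ of Lemma~\ref{lem:matching}, applied to the current residual. If the rule is still alive, let $X$ be the union of a maximal disjoint family among those top edges that are still intact. Then $|X|\le\kappa t$, and $X$ meets all the intact top edges. Next wait until all of $X$ is deleted, a time whose tail is at most $\kappa te^{-s}$.

After a round, the rule is dead or its rank has dropped, so at most $t$ rounds are needed. By \eqref{eq:moment}, $\E\,e^{(1-1/t)T_1(\bu)}\le(4t\cdot2\kappa t^2)^t=M^t$, and Markov's inequality gives \eqref{eq:one}.

\emph{The stated estimate.} Let $T_2$ be the first time at which $\bu$ is dead or confined. We now use rounds of three phases, and stop as soon as $T_2$ is reached.
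\begin{enumerate}
    \item Wait for the time $T$ and choose $X$ as above. The tail of this phase is at most $2e^{-2s}$.
    \item Wait until at most one element of $X$ remains. By a union bound over pairs, the tail of this phase is at most $(\kappa t)^2e^{-2s}$.
    \item Suppose that one element $b\in X$ remains. Let $\bu^b$ be obtained from the current residual by placing $b$ last in the ordering and omitting the coordinate $b$. This is a $t$-rule on the other remaining variables, as a term on a set $e\ni b$ becomes a term on $e\setminus\{b\}$. Wait until either $b$ is deleted or the time $T_1(\bu^b)$ has elapsed. These two times are independent, so by \eqref{eq:one} the tail of this phase is at most $M^te^{-(2-1/t)s}$.
\end{enumerate}
Suppose that the third phase ends before $b$ is deleted. The rules $\bu$ and $\bu^b$ agree on the coordinates deleted during this phase. Hence if $\bu^b$ is dead, then so is $\bu$. Otherwise, $\bu^b$ is alive and its residual is zero. In that case, $u_i=0$ for all $i\ne b$ in every ordering that extends the history and places $b$ last. Coordinates outside $\Gamma_\bu(b)$ do not depend on the position of $b$, so $\bu$ is confined.

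It follows that every round either reaches $T_2$, or deletes all of $X$ and lowers the rank. An alive rule whose residual has rank $0$ is confined, so there are at most $t$ rounds. By \eqref{eq:moment},
\[
    \E\,e^{(2-2/t)T_2}\le\big(4t\cdot2t(\kappa t)^2\cdot2tM^t\big)^t\le M^{t(t+2)}.
\]
Since $\ln M=\Ocal(t^2\ln t)$, the lemma follows from Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:remove}
Consider a max-circuit on $N$ variables with at least two layers and width at most $n$. Suppose that its supports have size at most $t$, that its neighborhoods have size at most $\delta$, and that $N\ge400\delta$. Then there is a max-circuit with one layer fewer, width at most $n$, and at least $N/(80\delta)$ variables, in which the total number of pairs and triples contained in a support of size at most $t$ is at most
\[
    Q=N+\frac{\Lambda n}{\delta^2},\qquad\text{where }\ \Lambda=t^3e^{C_0t^5}(20\delta)^{2/t}.
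\]
\end{proposition}

\begin{proof}
Let $p=1/(20\delta)$ and run the random deletions until time $s=\ln(1/p)$. The set $S=V_s$ contains each variable independently with probability $p$, and $Np\ge20$. Each of the following statements fails with probability at most $1/5$.
\begin{enumerate}
    \item $|S|\ge Np/2$. This follows from Chebyshev's inequality.
    \item At most $Np/4$ variables $b\in S$ satisfy $|\Gamma(b)\cap S|\ge2$. Their expected number is at most $N\delta p^2=Np/20$.
    \item At most $5ne^{C_0t^5}p^{2-2/t}$ second-layer gates have a rule that is alive and not confined. This follows from Lemma~\ref{lem:survival}.
    \item At most $N$ pairs and triples are contained in one of the sets $\Gamma(b)\cap S$, where $b$ ranges over all the original variables. Their expected number is at most $N((\delta p)^2+(\delta p)^3)\le N/200$.
\end{enumerate}
Fix an outcome for which all four hold, and then delete the variables counted in the second item. At least $Np/4=N/(80\delta)$ variables remain, and no two of them lie in a common support. The first layer is therefore empty, and the surviving second-layer gates, which now have the form $\inner{\bu,\bx}$, become the new first layer.

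A gate whose rule was confined has its support inside some $\Gamma(b)\cap S$. All these gates together account for at most $N$ pairs and triples. Every other gate whose support has size at most $t$ accounts for at most $t^3$, and the third item gives the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}

By Lemma~\ref{lem:circuit}, it is enough to prove the following statement about circuits.

\begin{proposition}\label{prop:pairs}
For every integer $C\ge1$ and all sufficiently large $d$, there is no two-layer max-circuit on $d$ variables whose supports all have size two and whose second layer has at most $d^C$ gates.
\end{proposition}

The nested groups of variables that we use are provided by the next lemma. The height of a node in a tree is its distance from the leaves below it.

\begin{lemma}\label{lem:forest}
Fix integers $q,C\ge1$ and let $m=q+6q(2C+1)$. Let $U$ be a set of sufficiently large size $D$, and let $W\subseteq\reals^U$ have at most $2^q(2D)^{2C}$ elements. Then there is a finite forest of complete $m$-ary trees, three of height $q$ and the others of smaller height, whose leaves are pairwise disjoint non-empty subsets of $U$, with the following property. For every $\bw\in W$ and every $0\le j<q$, at least one of these statements holds:
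\begin{enumerate}
    \item[(a)] For some tree of height $j$, the sums $\bw(L)$ over its leaves $L$ are all positive or all negative.
    \item[(b)] Every node of height $j+1$ has at least $q+1$ children whose leaves are all disjoint from $\supp(\bw)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lceil\ln^2D\rceil$ trees of each height $j<q$, and three trees of height $q$. Put $\gamma=1/(6q)$ and $p_j=D^{-2/3-j\gamma}$. Each leaf of a tree of height $j$ contains each element of $U$ with probability $p_j$, and all these choices are independent. There are $\Ocal(\ln^2D)$ leaves, and $D^{-5/6}\le p_j\le D^{-2/3}$. With probability $1-o(1)$, the leaves are therefore non-empty and pairwise disjoint. Now fix $\bw$ and $j$.

Suppose that $|\supp(\bw)|\ge1/p_j$. A leaf $L$ of a tree of height $j$ can be sampled by first including each element with probability $2p_j$, and then keeping each included element with probability $1/2$. The first step meets $\supp(\bw)$ with probability at least $1-e^{-2}$. If it does, then $\bw(L)\ne0$ with probability at least $1/2$, as we see by deciding last on one included element of $\supp(\bw)$. Hence one of the two signs is taken by $\bw(L)$ with probability at least $1/5$. By independence, (a) fails with probability at most $\exp(-5^{-m^q}\ln^2D)=D^{-\omega(1)}$.

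Suppose instead that $|\supp(\bw)|<1/p_j$. A leaf of a tree of height greater than $j$ meets $\supp(\bw)$ with probability at most $p_{j+1}/p_j=D^{-\gamma}$. A node of height $j+1$ violates (b) only if at least $m-q$ of its children have such a leaf. This has probability at most $2^m(m^qD^{-\gamma})^{m-q}=\Ocal(D^{-2C-1})$.

A union bound over $\bw$, $j$ and the nodes completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Call a two-layer max-circuit \emph{pairwise} if all its supports have size two. Its first-layer gates are multiples of differences $x_i-x_{i'}$, so each second-layer gate can be written as
\[
    g(\bx)=\sum_i\ell_ix_i+\sum_{\{i,i'\}}c_{ii'}|x_i-x_{i'}|.
\]
The \emph{graph} of $g$ consists of the pairs with $c_{ii'}\ne0$. These are exactly the edges of size two in its rule \eqref{eq:rule}. Deleting $i'$ replaces $|x_i-x_{i'}|$ by $x_i$. Thus, if $g$ survives the deletion of all variables outside a set $P$, it becomes
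\begin{equation}\label{eq:gP}
    g^P(\bx)=\sum_{i\in P}\Big(\ell_i+\sum_{i'\notin P}c_{ii'}\Big)x_i+\sum_{\{i,i'\}\subseteq P}c_{ii'}|x_i-x_{i'}|.
\end{equation}
Assume for contradiction that a pairwise circuit on $d$ variables has at most $d^C$ second-layer gates.

\emph{Small vertex covers.} Let $\kappa$ be as in Lemma~\ref{lem:matching} with $t=2$ and $K=2C+2$, and run the random deletions until time $\frac12\ln d$. A given gate survives with $\kappa$ disjoint edges in its graph with probability at most $2d^{-C-1}$. With probability $1-o(1)$, this happens to no gate and at least $\sqrt d/2$ variables remain.

We obtain a pairwise circuit on a set $U$ of size $D\ge\sqrt d/2$, whose second layer $\Gcal$ has at most $(2D)^{2C}$ gates. The graph of each $g\in\Gcal$ has a vertex cover $H_g$ of size at most $q\coloneqq2\kappa$, given by a maximal matching. Note that $q$ depends only on $C$. From now on, the coefficients $\ell_i,c_{ii'}$ refer to gates of this circuit.

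For $g\in\Gcal$ and $J\subseteq H_g$, define $\bw^{g,J}\in\reals^U$ to be zero on $H_g$, and let
\begin{equation}\label{eq:pattern}
    w^{g,J}_i=\ell_i+\sum_{b\in J}c_{ib}-\sum_{b\in H_g\setminus J}c_{ib}\qquad\text{for }i\notin H_g.
\end{equation}
Apply Lemma~\ref{lem:forest} to the set of all these vectors, and let $U_j$ be the set of nodes of height $j$ in the resulting forest.

\emph{The inductive claim.} A \emph{descendant of $g\in\Gcal$ at height $j$} is specified by choosing, for every $v\in U_j$, a union $P_v$ of one or more leaves of the subtree rooted at $v$. Writing $P=\bigcup_vP_v$, the descendant is the function of $\by\in\reals^{U_j}$ obtained from $g^P$ by substituting $x_i=y_v$ for all $i\in P_v$. We claim that for each $0\le j\le q$:
\begin{quote}
There is a pairwise circuit on $U_j$ in which every second-layer gate is a descendant at height $j$ of some $g\in\Gcal$, with $|H_g\cap P|\le q-j$.
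\end{quote}
No bound on the size of this circuit is needed. For $j=0$, delete the variables that lie in no leaf, and identify the variables within each leaf.

Assume the claim for some $j<q$. The set $U_j$ consists of the roots of the trees of height $j$, together with one group of $m$ siblings for each node of $U_{j+1}$. Call $S\subseteq U_j$ \emph{admissible} if it contains no root and meets every group, and put $\sigma(S)=\prod_G(-1)^{|S\cap G|-1}$, where $G$ ranges over the groups. Then
\[
    \sum_{S\text{ admissible}}\sigma(S)=\prod_G\ \sum_{\emptyset\ne I\subseteq G}(-1)^{|I|-1}=1.
\]
For each admissible $S$, delete the variables outside $S$ in a fixed order, and replace each remaining variable by the variable of its parent. This gives a pairwise circuit on $U_{j+1}$. Adding the resulting expressions for $\Max_{U_{j+1}}$ with coefficients $\sigma(S)$ gives another expression for $\Max_{U_{j+1}}$. We examine its second-layer terms.

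Fix a second-layer gate $f$ of the circuit on $U_j$, with its data $g$ and $(P_v)$. Call $v$ a \emph{hub} if $P_v\cap H_g\ne\emptyset$. There are at most $q$ hubs. If $f$ survives the deletions for $S$, it becomes a descendant $f_S$ of $g$ at height $j+1$, with $P$ replaced by $\bigcup_{v\in S}P_v$. If there are no hubs, or if $S$ omits a hub, then $f_S$ satisfies the bound required at height $j+1$. It therefore suffices to prove that, when $f$ has at least one hub,
\begin{equation}\label{eq:cancel}
    \sum_{S\in\mathcal S}\sigma(S)\relu{f_S(\bz)}=0\qquad\text{for all }\bz\in\reals^{U_{j+1}},
\end{equation}
where $\mathcal S$ is the family of admissible sets that contain all the hubs and for which $f$ survives.

\emph{The cancellation.} The hubs form a vertex cover of the graph of $f$. Using the identity $|y_v-y_h|=y_h-y_v+2\relu{y_v-y_h}$, we can write
\[
    f=f_0+\sum_{v\text{ not a hub}}\phi_v,
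    \qquad
    \phi_v(\by)=\alpha_vy_v+\sum_{h\text{ a hub}}\beta_{vh}\relu{y_v-y_h},
\]
where $f_0$ depends only on the hubs. Comparing \eqref{eq:gP} with \eqref{eq:pattern} gives
\[
    \alpha_v=\bw(P_v),\qquad\text{where }\bw=\bw^{g,H_g\setminus P}.
\]
When a non-hub $v$ is deleted, the gate dies if $\alpha_v\ne0$, and otherwise the only change is that $\phi_v$ is erased. Hence an admissible set $S$ that contains all the hubs belongs to $\mathcal S$ if and only if $\alpha_v=0$ for all $v\notin S$.

If alternative (a) of Lemma~\ref{lem:forest} holds for $\bw$ and $j$, then some root $v\in U_j$ has $\bw(P_v)\ne0$. This root lies in no admissible set, and it is either a hub or has $\alpha_v\ne0$. In both cases $\mathcal S$ is empty, and \eqref{eq:cancel} holds.

Suppose that alternative (b) holds, and fix $\bz$. Choose a hub $h$ whose parent has the smallest $\bz$-value among the parents of all hubs. Since there are at most $q$ hubs, (b) provides a sibling $v$ of $h$ that is not a hub and has $\alpha_v=0$. The map $S\mapsto S\mathbin{\triangle}\{v\}$ is an involution of $\mathcal S$, because $h$ keeps the group of $v$ represented and $\alpha_v=0$. It reverses $\sigma(S)$. When $v$ is present it receives the same value as $h$, which is at most the value of every hub, so $\phi_v$ vanishes. The involution therefore preserves $f_S(\bz)$. This proves \eqref{eq:cancel} and completes the induction.

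\emph{The contradiction.} At height $q$ there are three variables, and every second-layer gate has $H_g\cap P=\emptyset$ and is thus linear. Hence $\Max_3$ is a linear function plus a linear combination of absolute values of linear functions. This is known to be impossible \cite{MB}. For a direct argument, note that $\Max_3(\bx)-\Max_3(-\bx)$ would then be linear, whereas it equals $1$ at each of $\be_1,\be_2,\be_3$ and equals $2$ at their sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\[
    \xi=\frac{(1-\eps)\ln d}{a_k-1},\qquad n=de^{\xi}=d^{\,1+\frac{1-\eps}{a_k-1}}.
\]
We show that there is a number $\xi_*\ge2$, depending only on $\eps$, such that $\Ncal$ has width greater than $n$ whenever $\xi\ge\xi_*$. If $\xi<\xi_*$, then by Lemma~\ref{lem:circuit} the width is at least $d\ge e^{-\xi_*}n$. The theorem thus follows with $c_\eps=e^{-\xi_*}$. Assume from now on that $\xi$ is sufficiently large in terms of $\eps$, and that $\Ncal$ has width at most $n$. Note that $n\ge e^\xi$ is then large as well.

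We say that a max-circuit has \emph{type $(A,B)$} if it has width at most $n$, at least $ne^{-A}$ variables, supports of size at most $\lceil A^{1/6}\rceil$, and neighborhoods of size at most $e^B$. This property is preserved when $A$ or $B$ is increased. The \emph{triple density} of a circuit on $N$ variables is the number of triples contained in a support, divided by $N^3$. Below, $C_1$ is a sufficiently large absolute constant.

\paragraph{Initialization}
Take the circuit from Lemma~\ref{lem:circuit}, and apply Lemma~\ref{lem:clean} with $\Delta=e^\xi$, $t=\lceil\xi^{1/6}\rceil$ and $Q=t^2n$. The result has at least $de^{-\Ocal(\xi^{5/6})}$ variables, neighborhoods of size at most $1+4t^2e^\xi$, and at most $t^3n$ triples in its supports. With $\xi_0=\xi+C_1\xi^{5/6}$, it has type $(\xi_0,\xi_0)$ and triple density at most $n^{-2}e^{3\xi_0}$.

\paragraph{One round}
Consider a circuit of type $(A,B)$ with at least two layers, where $2\le B\le A$ and $ne^{-A-B}\ge400$. Let $N\ge ne^{-A}$ be its number of variables. Apply Proposition~\ref{prop:remove} with $t=\lceil A^{1/6}\rceil$ and $\delta=e^B$, for which $\ln\Lambda=\Ocal(A^{5/6})$. The new number of variables $N_1\ge Ne^{-B}/80$ satisfies
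\[
    \frac{Q}{N_1}\le80\big(e^B+\Lambda e^{A-B}\big),
    \qquad
    \frac{Q}{N_1^3}\le\frac{80^3}{n^2}\big(e^{2A+3B}+\Lambda e^{3A+B}\big).
\]
Now apply Lemma~\ref{lem:clean} with the same $t$ and $Q$, and with $\Delta=80e^{A+B}$. This keeps an $e^{-\Ocal(A^{5/6})}$ fraction of the variables and leaves at most $Q$ triples in the supports. We obtain a circuit with one layer fewer, of type
\begin{equation}\label{eq:type}
    \Big(A+B+C_1A^{5/6},\ \ \max\{B,A-B\}+C_1A^{5/6}\Big),
\end{equation}
whose triple density is at most
\begin{equation}\label{eq:density}
    n^{-2}\exp\Big(\max\{2A+3B,\ 3A+B\}+C_1A^{5/6}\Big).
\end{equation}

\paragraph{Iteration}
Define $(\lambda_0,\mu_0)=(1,1)$ and
\[
    (\lambda_{j+1},\mu_{j+1})=\big(\lambda_j+\mu_j,\ \max\{\mu_j,\lambda_j-\mu_j\}\big).
\]
The next three pairs are $(2,1)$, $(3,1)$ and $(4,2)$. As the recursion is homogeneous, $(\lambda_{j+2},\mu_{j+2})=2(\lambda_j,\mu_j)$ for all $j\ge1$. Checking $j=0,1,2$ therefore shows that for all $j\ge0$,
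\begin{equation}\label{eq:sequence}
    1\le\mu_j\le\lambda_j,\qquad
    2^{j/2}\le\lambda_j\le a_{j+3},\qquad
    \max\{2\lambda_j+3\mu_j,\ 3\lambda_j+\mu_j\}=2a_{j+4}.
\end{equation}
To absorb the error terms, let $\xi_{j+1}=\xi_j\big(1+2C_1(\lambda_j\xi)^{-1/6}\big)$. The series $\sum_j\lambda_j^{-1/6}$ converges, so for large $\xi$ we have $\xi\le\xi_j\le(1+\eps/6)\xi$ for all $j$ simultaneously. Since $a_k\ge3/2$, we also have
\[
    \ln n=\Big(1+\frac{a_k-1}{1-\eps}\Big)\xi\ge\big(a_k+\eps(a_k-1)\big)\xi\ge\Big(1+\frac\eps3\Big)a_k\xi.
\]
As $(1+\eps/6)/(1+\eps/3)\le1-\eps/8$, it follows that
\begin{equation}\label{eq:room}
    e^{a_k\xi_j}\le n^{1-\eps/8}\qquad\text{for all }j\ge0.
\end{equation}

We claim that for each $0\le j\le k-3$, there is a max-circuit with $k-1-j$ layers, of type $(\lambda_j\xi_j,\mu_j\xi_j)$, whose triple density is at most $n^{-2}e^{2a_{j+3}\xi_j}$. The case $j=0$ is the initialization. Given such a circuit with $j<k-3$, we may perform another round, because \eqref{eq:sequence} and \eqref{eq:room} give
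\[
    ne^{-(\lambda_j+\mu_j)\xi_j}=ne^{-\lambda_{j+1}\xi_j}\ge ne^{-a_k\xi_j}\ge n^{\eps/8}\ge400.
\]
The error term in \eqref{eq:type} and \eqref{eq:density} is
\[
    C_1(\lambda_j\xi_j)^{5/6}\le\frac{\lambda_j}{2}(\xi_{j+1}-\xi_j).
\]
Each of $\lambda_{j+1}$, $\mu_{j+1}$ and $2a_{j+4}$ is at least $\lambda_j/2$, so replacing $\xi_j$ by $\xi_{j+1}$ covers this error in all three bounds. This proves the claim.

\paragraph{Conclusion}
For $j=k-3$, the claim and \eqref{eq:room} give a two-layer max-circuit of width at most $n$, on $N\ge n^{\eps/8}$ variables, with triple density at most $n^{-\eps/4}$. Let $r=\lfloor n^{\eps/13}\rfloor$. A uniformly random set of $r$ variables contains a given triple with probability at most $(r/N)^3$. The expected number of its triples that lie in a support is thus at most $r^3n^{-\eps/4}<1$.

Choose a set with no such triple, and delete all other variables. We are left with a two-layer max-circuit on $r$ variables whose supports all have size two, and whose width is at most $n\le r^{\lceil14/\eps\rceil}$. When $\xi_*$ is large enough in terms of $\eps$, this contradicts Proposition~\ref{prop:pairs} with $C=\lceil14/\eps\rceil$, and the theorem follows. \qed

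\end{document}
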